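# Formula Size and SETH Lower Bounds for the Rényi Entropy of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Breitner and Skorski computed the Rényi entropy of integer order $\alpha\ge2$ for an $N$-state hidden Markov model from a tensored matrix of dimension about $N^\alpha$. We ask how much of this cost can be avoided.

Our main result concerns approximation. Under the randomized Strong Exponential Time Hypothesis (SETH), for every real $\alpha>2$ and $\delta>0$ there is a *constant* $\varepsilon>0$ such that the entropy rate cannot be found within $\varepsilon$ in time $O(N^{\alpha/2-\delta})$. The proof uses random fingerprints to make the model hold almost $\frac\alpha2\log N$ bits of memory. A sampling algorithm, with cost counted in operations on real numbers, attains the exponent $\alpha/2$ up to an additive constant.

For integer orders and inverse-polynomial error, SETH rules out time $O(N^{\alpha-\delta})$, which matches the tensor formula in the finite-length regime. Both bounds hold for sparse, irreducible, aperiodic models with binary output.

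Finally, we prove unconditionally that the smallest eigenvalue formula of integer order, with entries rational in the model parameters, has dimension exactly $\binom{N+\alpha-1}{\alpha}$ for positive binary models.

## 1 Introduction

### 1.1 The Cost of Rényi Entropy for Hidden Sources

Let $Z=Z_1,Z_2,\ldots$ be a process over a finite alphabet, and let $P_n$ be the law of $Z_1^n=(Z_1,\ldots,Z_n)$. For $\alpha>1$, the finite-length Rényi entropy and the entropy rate are

$$
H_\alpha(Z_1^n)=\frac1{1-\alpha}\log\sum_wP_n(w)^\alpha,\qquad H_\alpha(Z)=\lim_{n\to\infty}\frac{H_\alpha(Z_1^n)}n .
$$

For an irreducible Markov chain with $N$ states, one $N\times N$ eigenvalue problem gives the rate at any order [RAC01].

For a hidden Markov model (HMM), we have $P_n(z_1\ldots z_n)=\pi^TA_{z_1}\cdots A_{z_n}\mathbf 1$ with non-negative $N\times N$ matrices $A_z$. Breitner and Skorski [BS17] treat integer orders by running $\alpha$ independent copies of the model. In our notation, their formula is

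$$
\sum_wP_n(w)^\alpha=(\pi^{\otimes\alpha})^T\Big(\sum_zA_z^{\otimes\alpha}\Big)^n\mathbf 1. \tag{1}
$$

Hiding the states has thus moved $\alpha$ into the exponent of the cost. We study whether this is forced by the problem, and whether approximation avoids it.

### 1.2 Summary of Results and Related Work

Up to normalization, the growth rate in (1) is known in matrix analysis as the *$p$-radius*, with $p=\alpha$. Tensor formulas for it go back to Protasov [Pro97] and Zhou [Zho98]. Convergence of Rényi rates at general orders is studied in [WLXH22].

The closest hardness results concern infinite or growing order. The joint spectral radius, which is the case $\alpha=\infty$, is NP-hard to approximate when the accuracy is part of the input [TB97, BN05]. Jungers and Protasov [JP11] prove hardness of the $p$-radius as $p$ grows. Distances between two HMMs can be hard at fixed order [CMR07, Kie18], but they involve differences of probabilities.

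None of these results bounds the exponent of $N$ for the entropy at a fixed order, and we know of no earlier result that does. Table 1 gives the comparison.

| Source | Order | Accuracy | Result | Assumption |
|---|---|---|---|---|
| [BS17] | integer | exact | matrix of dimension $O(N^\alpha)$ | none |
| [TB97, BN05, JP11] | infinite or growing | part of the input | no polynomial time | P ≠ NP |
| **Theorem 1** | fixed real $\alpha>2$ | small constant | no time $N^{\alpha/2-\delta}$ | SETH |
| Proposition 1 | fixed real $\alpha\ge2$ | constant | $N^{\alpha/2+O(1)}$ operations | real arithmetic |
| **Theorem 2** | fixed integer | $N^{-O(1)}$ | no time $N^{\alpha-\delta}$ | SETH |
| **Theorem 3** | integer | exact | least dimension $\binom{N+\alpha-1}\alpha$ | rational entries |

*Table 1: The cost of Rényi entropy rates of HMMs.*

### 1.3 Results and Techniques

Our time bounds do not depend on degenerate models. Call a family of HMMs *tame* if:

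- the output is binary, and all emission probabilities are positive;
- the hidden chain is irreducible and aperiodic, with $O(1)$ successors per state;
- all probabilities are rationals with $O(\log N)$ bits.

A model is given by listing its nonzero probabilities, so a tame model has size $O(N\log N)$. Implied constants may depend on $\alpha$ and $\delta$. Algorithms may be randomized, with success probability $2/3$.

#### 1.3.1 Constant accuracy: the exponent $\alpha/2$

**Theorem 1 (Constant accuracy).** *Assume SETH. For every real $\alpha>2$ and every $\delta>0$ there is $\varepsilon>0$ such that no algorithm running in time $O(N^{\alpha/2-\delta})$ approximates $H_\alpha(Z)$ within $\varepsilon$ for tame models with $N$ states. The same holds for $H_\alpha(Z_1^n)/n$ at lengths $n=O(\log N)$.*

The proof, in Section 3.2, builds a model whose output repeatedly spells out a candidate assignment to a Boolean formula. The hidden state is too small to remember the assignment, so it keeps only fingerprints. An output that alters the assignment is rarely accepted, and raising probabilities to the power $\alpha$ suppresses all such outputs together.

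The factor $1/2$ is matched by row sampling with Lewis weights [CP15, JLS22]. We include this application of known tools to calibrate Theorem 1, and prove it in Appendix A.

**Proposition 1 (Sampling).** *Fix a real $\alpha\ge2$ and an output alphabet, and let $0<\varepsilon\le1$. For any HMM with $N$ states and $m$ nonzero transitions, a randomized algorithm approximates*

- *$H_\alpha(Z_1^n)$ within $\varepsilon$ in $\tilde O(n^2\varepsilon^{-2}mN^{\alpha/2}+nN^3)$ operations, and*
- *$H_\alpha(Z)$ within $\varepsilon$ in $\tilde O(\varepsilon^{-2}mN^{\alpha/2+1}+\varepsilon^{-1}N^4)$ operations.*

*Operations on real numbers, including powers and logarithms, have unit cost.*

For tame models and $\alpha\ge4$, the exponents are $\alpha/2+1$ at logarithmic lengths and $\alpha/2+2$ for the rate.

**Remark (The accuracy must depend on the order).** By Lemma 2 below, listing all binary words of length $O(\varepsilon^{-1}\log N)$ approximates the rate in time $N^{O(1/\varepsilon)}$, with an exponent independent of $\alpha\ge2$. So no single $\varepsilon$ can serve all orders in Theorem 1.

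#### 1.3.2 High accuracy: the exponent $\alpha$

**Theorem 2 (High accuracy).** *Assume SETH. For every integer $\alpha\ge2$ and every $\delta>0$ there is $c>0$ such that no algorithm running in time $O(N^{\alpha-\delta})$ approximates $H_\alpha(Z)$ within $N^{-c}$ for tame models with $N$ states. The same holds for $H_\alpha(Z_1^n)$ at lengths $n=O(\log N)$.*

**Remark (Optimality of the tensor formula).** Applying $A_z^{\otimes\alpha}$ one tensor factor at a time evaluates (1) in $O(nmN^{\alpha-1})$ operations. For tame models and $n=O(\log N)$, this takes time $\tilde O(N^\alpha)$. The finite-length exponent in Theorem 2 is therefore exact.

The proof, in Section 3.3, divides the variables of a formula among $\alpha$ automata. This idea comes from lower bounds for automata intersection [KLV03, Weh16]. Here the $\alpha$ copies in (1) are identical, so we must isolate the term in which they run different automata. Inclusion–exclusion does this.

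#### 1.3.3 The smallest matrix formula

Let $\Omega_N$ be the set of binary $N$-state models with positive transition and emission probabilities. Its coordinates are the off-diagonal transition probabilities $M_{ij}$ and the probabilities $p_i$ of emitting 1 in state $i$. Put $\lambda=2^{(1-\alpha)H_\alpha(Z)}$.

**Theorem 3 (Formula size).** *Let $N,\alpha\ge2$ be integers and $D=\binom{N+\alpha-1}\alpha$.*

1. *On $\Omega_N$, $\lambda$ is the spectral radius of a $D\times D$ matrix whose entries are polynomials in the coordinates.*
2. *If a matrix of real rational functions of the coordinates has eigenvalue $\lambda$ on a nonempty open subset of $\Omega_N$, then its dimension is at least $D$.*
3. *For a dense set of rational models in $\Omega_N$, the number $\lambda$ has degree exactly $D$ over $\mathbb Q$.*

Part 1 is the familiar restriction to symmetric tensors (see [BN05, PJ08]). The contribution is parts 2 and 3. They follow from an irreducibility argument that uses the poles in second-order eigenvalue perturbation (Section 3.4).

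#### 1.3.4 Key lemma: memory made of fingerprints

A *verifier* consists of a finite state set $V$ and two substochastic matrices $B_0,B_1$. On reading a bit $y$, it moves according to $B_y$ and rejects with the remaining probability. Write $f_v(y)$ for the probability that it reads the word $y$ from state $v$ without rejecting.

**Lemma 1 (Fingerprinted memory).** *Fix a real $\alpha>2$, a rational $a\in[2,\alpha)$, and integers $b\ge k\ge3$. There is $\beta\in(0,1/4]$ with the following property. From a $k$-CNF formula $\varphi$ with $\nu$ variables, $\nu$ sufficiently large, one can construct in time $|V|\operatorname{poly}(\nu)$ a number $C=2^{O(\nu)}$ and a verifier with*

$$
\frac{2\nu}a\le\log|V|\le\Big(\frac2a+\frac{k+1}b\Big)\nu+O(\log\nu).
$$

*The verifier tosses at most one fair coin per step and satisfies:*

1. *If $\varphi$ is satisfiable, there are a state $v$ and an infinite word all of whose prefixes $y$ have $f_v(y)=1$.*
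2. *If $\varphi$ is unsatisfiable, then for every state $v$ and every $\ell\ge0$,*

$$
\Big(\sum_{|y|=\ell}f_v(y)^\alpha\Big)^{1/\alpha}\le C\,2^{-\beta\ell}.
$$

Checking untrusted memory with fingerprints is a classical idea [Lip90, BEG+94]. There one bounds the success probability of each dishonest transcript. We need to bound the sum of $\alpha$-th powers over *all* transcripts, with an almost optimal number of states.

Two choices make this possible. First, memory is divided into many cells, whose fingerprints are replaced one at a time. Second, the formula is checked forever, so the freedom to choose an initial assignment affects only $C$. The proof is in Section 3.1.

### 1.4 Examples and Applications

#### 1.4.1 Example: one memory cell at order 10

Let $q=2^{16}$, and regard a 112-bit string as a polynomial $u$ of degree at most 6 over $\mathbb F_q$. Its fingerprint $(r,u(r))$, for random $r$, has 32 bits. Any other string matches the fingerprint with probability at most $6/q$. At order 10, all the other strings together have weight at most

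$$
2^{112}(6/2^{16})^{10}<2^{-22},
$$

while the correct string has weight 1.

In general, $q^2$ states protect almost $q^\alpha$ contents, which explains the exponent $\alpha/2$. The same exponent occurs in space bounds for $\ell_p$ subspace sketches [LWW21].

#### 1.4.2 Two hidden states at order 2

Let $M_{12}=u$ and $M_{21}=v$, and write $\bar x=1-x$. The matrix of Theorem 3 is

$$
\operatorname{diag}\big(p_1^2+\bar p_1^2,\ p_1p_2+\bar p_1\bar p_2,\ p_2^2+\bar p_2^2\big)
\begin{pmatrix}\bar u^2&2u\bar u&u^2\\ \bar uv&\bar u\bar v+uv&u\bar v\\ v^2&2v\bar v&\bar v^2\end{pmatrix}.
$$

So the degree-8 polynomial of [BS17] for a noisy binary chain can be replaced by a cubic. For general emission probabilities, no quadratic suffices.

#### 1.4.3 The $p$-radius

The $p$-radius of a pair $A_0,A_1$ is $\lim_n(2^{-n}\sum_{|w|=n}\|A_w\|^p)^{1/(pn)}$, where $A_w$ is the product along $w$. By Lemma 2, for a tame model and $p=\alpha$ its logarithm is $-(1+(\alpha-1)H_\alpha(Z))/\alpha$. Theorem 1 therefore gives the following.

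**Corollary 1.** *Assume SETH. For every real $p>2$ and $\delta>0$ there is $\varepsilon>0$ such that the $p$-radius of two sparse non-negative $N\times N$ matrices cannot be approximated within a factor $1+\varepsilon$ in time $O(N^{p/2-\delta})$.*

## 2 Preliminaries

Logarithms have base 2, and $\tilde O$ hides logarithmic factors. For a non-negative matrix, $\|\cdot\|$ is the largest row sum and $\rho(\cdot)$ is the spectral radius. Inequalities between matrices are entrywise. The $i$-th unit vector is $\mathbf e_i$.

**Definition (SETH, randomized form; cf. [IP01]).** For every $\sigma>0$ there is $k\ge3$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas with $\nu$ variables in time $O(2^{(1-\sigma)\nu})$.

**Definition (Hidden Markov model).** The hidden chain has initial law $\pi$ and transition matrix $M$. In state $i$ it emits $z$ with probability $p(z\mid i)$, using fresh randomness. We put $A_z=\operatorname{diag}(p(z\mid i))_i\,M$ and $A_{z_1\ldots z_n}=A_{z_1}\cdots A_{z_n}$.

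We work with $\ell_\alpha$ norms, using

$$
H_\alpha(Z_1^n)=-\frac{\alpha}{\alpha-1}\log\|P_n\|_\alpha,
\qquad
K_n(i,j)=\Big(\sum_{|w|=n}A_w(i,j)^\alpha\Big)^{1/\alpha}.
$$

Unreachable states can be deleted without changing the process.

**Lemma 2 (Growth).** *If $\alpha>1$ and all states are reachable, then $g=\lim\|P_n\|_\alpha^{1/n}$ exists and equals $\lim\|K_n\|^{1/n}$. Moreover, $g^n\le\rho(K_n)\le Ng^n$ for all $n\ge1$.*

**Definition (Smoothing).** Let $U$ be the average of the identity and a cyclic permutation of all the states. The *$\eta$-smoothing* of a binary model replaces $M$ by $(1-\eta)M+\eta U$, and $p(z\mid i)$ by $(1-\eta)p(z\mid i)+\eta/2$.

For $0<\eta<1$, the smoothed chain is irreducible and aperiodic, and its emission probabilities are positive. Each state gains at most two successors.

**Lemma 3 (Stability).** *Let $\alpha>1$ and $\gamma\ge1/2$. Suppose that, from every starting state and for all $\ell\ge0$, the law of the first $\ell$ outputs has $\ell_\alpha$ norm at most $C\gamma^\ell$. Then the output law $P_n'$ of the $\eta$-smoothing satisfies*

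$$
P'_n\ge(1-\eta)^{2n}P_n,\qquad \|P_n'\|_\alpha\le CN\gamma^n(1+4CN\eta)^n .
$$

Both lemmas are proved in Appendix B.

## 3 Main Results

### 3.1 Proof of Lemma 1

**Cells.** Put $t=\lceil\nu/(ab)\rceil$, $q=2^t$ and $s=\lceil at\rceil$, so that $t\le s\le(a+1)t$. Add dummy variables and divide the variables into $b$ *cells* of $s$ variables each.

Cutting a string $u\in\{0,1\}^s$ into $t$-bit coefficients encodes it injectively as a polynomial over $\mathbb F_q$ of degree at most $a+1$. For $r$ uniform in $\mathbb F_q$, let

$$
\operatorname{agr}(u,u')=\Pr_r[u(r)=u'(r)].
$$

Distinct polynomials agree in at most $a+1$ points. Hence, for every $u$,

$$
\sum_{u'\ne u}\operatorname{agr}(u,u')^\alpha\le 2^s\Big(\frac{a+1}q\Big)^\alpha\le\theta:=2(a+1)^\alpha\,2^{-(\alpha-a)t}. \tag{2}
$$

**The verifier.** For each cell $j$, the verifier stores a pair $(r_j,h_j)\in\mathbb F_q^2$. A *read* of cell $j$ has three steps.

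1. Consume $s$ input bits, forming a string $u$. During the first $t$ of them, toss $t$ coins, forming $r'\in\mathbb F_q$.
2. Reject unless $u(r_j)=h_j$.
3. Replace $(r_j,h_j)$ by $(r',u(r'))$.

A *round* goes through the $k$-element sets $J$ of cells in a fixed order. For each $J$, the verifier reads the cells of $J$ and keeps the $k$ strings. It rejects unless they satisfy every clause whose variables all lie in those cells. It then forgets the strings.

A round has $R=k\binom bk$ reads and consumes $L=Rs$ bits. Rounds repeat forever.

A state records the position in the round, the $b$ pairs, the input bits for the current $J$, and the coins of the current read. Thus

$$
q^{2b}\le|V|\le L\,q^{2b+1}2^{ks},
$$

which gives the stated size. Once $\mathbb F_q$ has been constructed by exhaustive search, each transition is computable in time $\operatorname{poly}(\nu)$.

**Satisfiable formulas.** Start at the beginning of a round, with pairs consistent with a satisfying assignment. If every read supplies the corresponding cell of that assignment, the verifier never rejects.

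**Unsatisfiable formulas.** Put

$$
\beta=\frac{\alpha-a}{2\alpha R(a+1)}\le\frac14,\qquad C=2^{3L}.
$$

For $\ell<3L$, the claim follows from $f_v\le1$ and $1/\alpha+\beta\le1$.

Let $\ell\ge3L$. Divide the input into an initial partial round, one full round, $T$ further full rounds, and a final partial round. Call the $T$ further rounds *late*. At most $3L$ bits lie outside them, so $LT\ge\ell-3L$.

Fix the input $y$, and imagine all coins tossed in advance. Consider a read in a late round. Let $u$ be its string, and let $u^-$ be the string of the previous read of the same cell. That previous read lies in the first full round or later, and it drew a uniform point $r$. The present test is $u(r)=u^-(r)$. Different tests use different draws, so they are independent. Therefore

$$
f_v(y)\le \mathbf 1[\text{all late clause checks pass}]\prod_{\text{late reads}}\operatorname{agr}(u^-,u). \tag{3}
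$$

Call a read a *change* if $u\ne u^-$. A round without changes uses a single assignment throughout. Every clause is checked in the round, so some check fails. Consequently, (3) vanishes unless every late round contains a change.

Fix the input preceding a late round, and fix the set $S$ of reads in that round that are changes. Sum the $\alpha$-th powers of the round's factors, starting from its last read. A read outside $S$ has one possible string, of weight 1. A read in $S$ has total weight at most $\theta$, by (2). So the round contributes at most

$$
\sum_{S\neq\emptyset}\theta^{|S|}=(1+\theta)^R-1\le2R\theta\le2^{-(\alpha-a)t/2}\le2^{-\alpha\beta L}.
$$

The first two inequalities hold for large $\nu$, because $R$ is constant. The last uses $L\le R(a+1)t$.

Summing out the late rounds from last to first gives

$$
\Big(\sum_{|y|=\ell}f_v(y)^\alpha\Big)^{1/\alpha}\le2^{3L/\alpha}\,2^{-\beta LT}\le2^{3L(1/\alpha+\beta)}\,2^{-\beta\ell}\le C2^{-\beta\ell}. \qquad\blacksquare
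$$

### 3.2 Proof of Theorem 1

**Parameters.** Decreasing $\delta$ strengthens the claim, so assume $\alpha/2-\delta>1$. Choose a rational $a\in[2,\alpha)$ and $\sigma>0$ such that

$$
(\alpha/2-\delta)\cdot\frac2a\le1-2\sigma .
$$

By SETH, there is $k$ for which $k$-SAT has no $O(2^{(1-\sigma/2)\nu})$ algorithm. Choose $b\ge k$ with $\alpha(k+1)/(2b)\le\sigma$. Take $\beta$ from Lemma 1 and put $\varepsilon=\beta/20$. All these constants depend only on $\alpha$ and $\delta$.

**The source.** Given $\varphi$, build the verifier of Lemma 1. The source draws a fair bit $y$, outputs $y,0,0$, feeds $y$ to the verifier, and repeats. After a rejection, it outputs fair bits forever. The two zeros make this noise contribute less to $\|P_n\|_\alpha$ than a single surviving computation.

Formally, there are states $(v,y,i)$ for $v\in V$, $y\in\{0,1\}$ and $i\in\{1,2,3\}$, and two noise states. The state $(v,y,i)$ emits $y$ if $i=1$, and 0 otherwise. For $i<3$, it moves to $(v,y,i+1)$. The state $(v,y,3)$ moves to $(v',y',1)$ with probability $B_y(v,v')/2$, and splits its remaining probability equally between the noise states. These emit 0 and 1 respectively, and move to a uniformly chosen noise state.

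Thus $N=6|V|+2$ and $\log N=\Theta(\nu)$. We take the uniform initial law.

**Satisfiable formulas.** Following the word in Lemma 1(1) gives an output of probability at least $2^{-n/3}/N$. Hence

$$
\|P_n\|_\alpha\ge2^{-n/3}/N. \tag{4}
$$

**Unsatisfiable formulas.** Put $\gamma=2^{-(1+\beta)/3}\ge2^{-5/12}$. The uniform law on $j$ bits has norm $2^{-(1-1/\alpha)j}\le2^{-j/2}$.

First start the source with the verifier in state $v$, just before a bit is drawn. Split the law of the first $n$ outputs according to the time of rejection.

Suppose rejection occurs on the $\ell$-th input bit, where $3\ell\le n$. The input $y_1\ldots y_\ell$ and this event have joint probability at most $2^{-\ell}f_v(y_1\ldots y_{\ell-1})$. The last $n-3\ell$ outputs are uniform. By Lemma 1(2), this part of the law has norm at most

$$
O(C)\,2^{-(1+\beta)\ell}\,2^{-(n-3\ell)/2}\le O(C)\,\gamma^n\,2^{-(n-3\ell)/12}.
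$$

The part with no rejection on the first $\lfloor n/3\rfloor$ input bits has norm $O(C)\gamma^n$. Here we use Lemma 1(2) again, and the fact that splitting a probability among extensions of a word cannot increase the norm.

The triangle inequality and a geometric sum bound the whole law by $O(C)\gamma^n$.

From an arbitrary hidden state, at most three fixed outputs are followed by a mixture of such starts and pure noise. So the hypothesis of Lemma 3 holds with this $\gamma$ and a constant $C'=O(C)$.

**The gap.** Smooth the model, choosing a power of two $\eta=2^{-O(\nu)}$ with

$$
(1-\eta)^2\ge2^{-\beta/9},\qquad 1+4C'N\eta\le2^{\beta/9}.
$$

The result is tame. By (4) and Lemma 3, its entropy satisfies

$$
\frac{\alpha-1}{\alpha}H_\alpha(Z_1^n)\
\begin{cases}
\le\big(\tfrac13+\tfrac\beta9\big)n+O(\nu)&\text{if }\varphi\text{ is satisfiable},\\[4pt]
\ge\big(\tfrac13+\tfrac{2\beta}9\big)n-O(\nu)&\text{otherwise}.
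\end{cases}
$$

The two ranges for the rate are more than $\beta/9>2\varepsilon$ apart. An $\varepsilon$-approximation, compared with a fixed rational threshold, therefore decides satisfiability. The same is true of $H_\alpha(Z_1^n)/n$ when $n$ is a sufficiently large constant multiple of $\nu$.

An algorithm as in the theorem would decide $k$-SAT in time

$$
N\operatorname{poly}(\nu)+O(N^{\alpha/2-\delta})\le2^{(1-\sigma)\nu}\operatorname{poly}(\nu).
$$

This contradicts the choice of $k$. $\blacksquare$

### 3.3 Proof of Theorem 2

Assume $\delta<1$, and put $\sigma=\delta/(2\alpha)$. Choose $k$ such that $k$-SAT has no $O(2^{(1-\sigma/2)\nu})$ algorithm. Let $b\ge\alpha k/\sigma$ be a multiple of $\alpha$.

**The automata.** Add dummy variables and form $b$ cells of $s=\lceil\nu/b\rceil$ variables. Divide the cells into $\alpha$ equal groups. As in Section 3.1, a word of length $L=k\binom bks=\Theta(\nu)$ lists contents for each $k$-element set of cells.

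For $i\in[\alpha]=\{1,\ldots,\alpha\}$, let $W_i$ consist of the words that pass all clause checks and give each cell of group $i$ the same content at every occurrence. A deterministic automaton recognizes $W_i$ by storing its position, the cells of group $i$, the current $k$ strings, and a failure flag. It has $O(L2^{bs/\alpha+ks})$ states.

The words in $W=\bigcap_iW_i$ correspond exactly to the satisfying assignments.

**The sources.** For each $S\subseteq[\alpha]$, define a source that emits independent blocks of length $L+2$ as follows.

1. Secretly choose a uniform $i\in[\alpha]$.
2. Emit a uniform $y\in\{0,1\}^L$, while running automaton $i$ on it.
3. If $i\in S$ and $y\in W_i$, emit $11$. Otherwise, emit $0$ and a fair bit.

This is an HMM with $O(1)$ successors per state, started at the beginning of a block. Keeping a state for every value of the stored cells, we have

$$
2^{\nu/\alpha}\le N\le2^{(1/\alpha+k/b)\nu}\operatorname{poly}(\nu).
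$$

Let $F(x)=x^\alpha+2^{1-\alpha}(\alpha-x)^\alpha$. The sum of the $\alpha$-th powers of the block probabilities is

$$
Q_S=(\alpha2^L)^{-\alpha}\sum_yF\Big(\sum_{i\in S}\mathbf 1[y\in W_i]\Big).
$$

One block has entropy $\log Q_S/(1-\alpha)$. The rate is this number divided by $L+2$.

**Isolating the intersection.** In the sum $\sum_S(-1)^{\alpha-|S|}F(\sum_{i\in S}x_i)$, every monomial that omits a variable cancels. Since $\deg F=\alpha$, only $x_1\cdots x_\alpha$ remains. Its coefficient is $\alpha!$ times the leading coefficient of $F$. Hence

$$
\sum_S(-1)^{\alpha-|S|}Q_S=\frac{\alpha!\,\big(1+(-1)^\alpha2^{1-\alpha}\big)}{(\alpha2^L)^\alpha}\,|W|. \tag{5}
$$

This is zero for an unsatisfiable formula, and $\Omega(2^{-\alpha L})$ otherwise.

Knowing the rate or the block entropy within $2\cdot2^{-2\alpha L}$ determines $Q_S\le1$ within $O(L2^{-2\alpha L})$. For large $\nu$, that suffices to decide whether (5) vanishes.

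**Making the models tame.** Put $\gamma=Q_S^{1/(\alpha(L+2))}$. This is the growth rate of $\|P_n\|_\alpha$, and it lies in $[1/2,1]$ because the output is binary.

From any state, all but at most $2(L+2)$ of the first $\ell$ outputs belong to complete independent blocks. So Lemma 3 applies with $C=4^{L+2}$. It shows that smoothing changes the rate by $O(CN\eta)$.

For $n=L+2$, its first inequality gives $\|P_n'-P_n\|_1\le4n\eta$. Both laws have $\ell_\alpha$ norm at least $2^{-n}$, so the block entropy changes by $O(n2^n\eta)$.

A suitable $\eta=2^{-O(\nu)}$ makes both changes at most $2^{-2\alpha L}$, and gives tame models.

**Running time.** Choose $c$ so that $N^{-c}\le2^{-2\alpha L}$. Then $2^\alpha$ calls to the supposed algorithm decide satisfiability. Since $(\alpha-\delta)(1/\alpha+k/b)\le1-\sigma$, the total time is $2^{(1-\sigma)\nu}\operatorname{poly}(\nu)$. This contradicts the choice of $k$. $\blacksquare$

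### 3.4 Proof of Theorem 3

Describe $\alpha$ independent copies of the hidden chain by their occupation vector $\mu\in\mathbb N^N$, where $|\mu|=\sum_i\mu_i=\alpha$. There are $D$ such vectors. Let $M^{[\alpha]}$ be their transition matrix. In multi-index notation, the copies emit the same symbol with probability

$$
c_\mu=p^\mu+(1-p)^\mu .
$$

On symmetric vectors, which include $\mathbf 1$, the matrix in (1) acts as

$$
T=\operatorname{diag}(c_\mu)\,M^{[\alpha]}.
$$

This matrix is positive on $\Omega_N$, so $\lambda=\rho(T)$. That proves part 1.

**Claim.** *The polynomial $\chi(x)=\det(xI-T)$ is irreducible over the field $\mathbb R(M,p)$.*

*Proof.* Suppose $\chi_1$ is a monic factor with $0<\deg\chi_1<D$. By Gauss's lemma, its coefficients are polynomials in the coordinates. We may therefore specialize them outside $\Omega_N$.

At $M=I$ we have $T=\operatorname{diag}(c_\mu)$. The polynomials $c_\mu$ are distinct, because for $\alpha\ge2$ the linear part of $c_\mu$ is $-\sum_i\mu_ip_i$. Hence

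$$
\chi_1\big|_{M=I}=\prod_{\mu\in\mathcal I}(x-c_\mu)
$$

for a nonempty proper set $\mathcal I$ of occupation vectors.

Any two occupation vectors are connected by moves of single copies. So there are $i\ne j$ for which the following set is nonempty:

$$
\mathcal K=\{\kappa\in\mathbb N^N:\ |\kappa|=\alpha-1,\text{ and exactly one of }\kappa+\mathbf e_i,\ \kappa+\mathbf e_j\text{ lies in }\mathcal I\}.
$$

Set $M_{ij}=M_{ji}=\tau$, and set all other off-diagonal entries to zero. Expand $T=T_0+\tau T_1+\tau^2T_2+\cdots$. The only nonzero off-diagonal entries of $T_1$ are

$$
T_1(\kappa+\mathbf e_i,\kappa+\mathbf e_j)=(\kappa_i+1)\,c_{\kappa+\mathbf e_i}\qquad(|\kappa|=\alpha-1),
$$

and those obtained by exchanging $i$ and $j$.

Fix $p$ for which the numbers $c_\mu$ are distinct. The eigenvalue $\lambda_\mu(\tau)$ near $c_\mu$ is analytic in $\tau$. By the second-order perturbation formula [Kat66, Chapter II], its coefficient of $\tau^2$ is

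$$
T_2(\mu,\mu)+\sum_{\mu'\ne\mu}\frac{T_1(\mu,\mu')\,T_1(\mu',\mu)}{c_\mu-c_{\mu'}}. \tag{6}
$$

By continuity, the roots of $\chi_1$ for small $\tau$ are the $\lambda_\mu(\tau)$ with $\mu\in\mathcal I$. Their sum is therefore a polynomial in $p$ and $\tau$.

Now sum (6) over $\mathcal I$. The terms $T_2(\mu,\mu)$ are polynomials, and the terms with $\mu,\mu'\in\mathcal I$ cancel in pairs. Also,

$$
c_{\kappa+\mathbf e_i}-c_{\kappa+\mathbf e_j}=(p_i-p_j)\big(p^\kappa-(1-p)^\kappa\big).
$$

It follows that, for suitable signs, the rational function

$$
\sum_{\kappa\in\mathcal K}\pm\frac{(\kappa_i+1)(\kappa_j+1)\,c_{\kappa+\mathbf e_i}\,c_{\kappa+\mathbf e_j}}{(p_i-p_j)\big(p^\kappa-(1-p)^\kappa\big)} \tag{7}
$$

is a polynomial in $p$.

On $(0,1)^N$, use the coordinates $\xi_l=\log(p_l/(1-p_l))$. The denominators in (7) vanish on the hyperplanes $\xi_i=\xi_j$ and $\kappa\cdot\xi=0$. These hyperplanes are pairwise distinct, because all the vectors $\kappa$ have the same positive coordinate sum.

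Choose a point on one hyperplane $\kappa\cdot\xi=0$, with $\kappa\in\mathcal K$, and on none of the others. Exactly one denominator vanishes there, and its numerator is positive. So (7) is unbounded near that point, which is impossible for a polynomial. $\square$

For part 2, let $\psi$ be the characteristic polynomial of the proposed matrix. The resultant of $\chi$ and $\psi$ vanishes on an open set, and hence identically. By the claim, $\chi$ divides $\psi$, so $\deg\psi\ge D$.

For part 3, we use Hilbert's irreducibility theorem [Lan83, Chapter 9]. A polynomial irreducible over $\mathbb Q(y_1,\ldots,y_r)$ stays irreducible over $\mathbb Q$ at a set of rational specializations that is dense in $\mathbb R^r$. At each such point of $\Omega_N$, the polynomial $\chi$ is the minimal polynomial of $\lambda$. $\blacksquare$

## 4 Conclusion

Among eigenvalue formulas with rational entries, passing to symmetric tensors is the best possible improvement of [BS17] for general models. Under SETH, the exponent $\alpha$ is necessary for high accuracy at integer orders. The exponent $\alpha/2$ is necessary even for a small constant accuracy, at every real order above 2.

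The following questions remain open.

- What is the exact additive constant in the exponent between Theorem 1 and Proposition 1?
- How does the exponent grow from about $\alpha/2$ to $\alpha$ as the error decreases from a constant to $N^{-c}$?
- Can a deterministic algorithm reach $N^{\alpha/2+O(1)}$ for every constant accuracy?

## Appendix A: Proof of Proposition 1

**Sampling probabilities.** Put $\Gamma=(4N)^{\alpha/2}$. Given nonzero vectors $a_1,\ldots,a_r\in\mathbb R^N$, we first compute a probability vector $\psi$ such that

$$
|a_u^Tx|^\alpha\le\Gamma\,\psi_u\sum_{u'}|a_{u'}^Tx|^\alpha\qquad\text{for all }u\text{ and }x. \tag{8}
$$

We recall the averaging argument of [CCLY19, JLS22]. For positive weights $\omega$, let

$$
G(\omega)=\sum_u\omega_u^{1-2/\alpha}a_ua_u^T,\qquad \tau_u(\omega)=\omega_u^{1-2/\alpha}\,a_u^TG(\omega)^+a_u,
$$

where $G^+$ is the pseudoinverse. The $\tau_u$ are leverage scores, so each is at most 1 and their sum is at most $N$. By [CW13], all leverage scores of an $r\times N$ matrix can be estimated within any fixed relative error in $\tilde O(rN+N^3)$ operations. Taking medians makes the failure probability negligible.

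The function

$$
\log\frac{\tau_u(\omega)}{\omega_u}=-\frac2\alpha\log\omega_u-\log\min_{a_u^Tx=1}x^TG(\omega)x
$$

is convex, since the minimum is a positive concave function of $\omega$.

Start with $\omega^{(1)}_u=1/r$, and compute successive estimates satisfying $\tau(\omega^{(j)})\le\omega^{(j+1)}\le2\tau(\omega^{(j)})$. Let $\bar\omega$ be the mean of the first $J=\lceil\log2r\rceil$ vectors. Then $\|\bar\omega\|_1\le2N$. Convexity and telescoping give

$$
\log\frac{\tau_u(\bar\omega)}{\bar\omega_u}\le\frac1J\log\frac{\omega_u^{(J+1)}}{\omega_u^{(1)}}\le1 .
$$

By the Cauchy–Schwarz and Hölder inequalities,

$$
(a_u^Tx)^2\le2\bar\omega_u^{2/\alpha}\,x^TG(\bar\omega)x\le2\bar\omega_u^{2/\alpha}\|\bar\omega\|_1^{1-2/\alpha}\Big(\sum_{u'}|a_{u'}^Tx|^\alpha\Big)^{2/\alpha}.
$$

So $\psi=\bar\omega/\|\bar\omega\|_1$ satisfies (8). In the analysis, we replace any failed computation of $\psi$ by a correct one. This changes the outcome with negligible probability.

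**Finite lengths.** Start with the list $\mathcal L_0=(\pi)$. To obtain $\mathcal L_\ell$, form the nonzero vectors $A_z^Ta$ with $a\in\mathcal L_{\ell-1}$, and compute $\psi$ for them. Draw $r$ of them independently according to $\psi$, and rescale a draw of index $u$ by $(r\psi_u)^{-1/\alpha}$.

For a fixed $x\ge0$, put

$$
Y_\ell=\sum_{a\in\mathcal L_\ell}\ \sum_{|w|=n-\ell}(a^TA_wx)^\alpha .
$$

Given the past, $Y_\ell$ is the mean of $r$ independent variables, each with expectation $Y_{\ell-1}$. By (8), they lie in $[0,\Gamma Y_{\ell-1}]$. Therefore

$$
\mathbb EY_n=Y_0,\qquad \mathbb EY_n^2\le(1+\Gamma/r)^nY_0^2 .
$$

Take $r$ to be a sufficiently large constant multiple of $n\Gamma/\varepsilon^2$. Chebyshev's inequality gives $Y_n=(1\pm\varepsilon/2)Y_0$ with probability at least $9/10$.

The value $Y_n$ is read directly from the last list. For $x=\mathbf 1$, it gives $H_\alpha(Z_1^n)$ within $\varepsilon$. Each of the $n$ steps costs $\tilde O(rm+N^3)$ operations.

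**Rates.** Delete the unreachable states, and put $n=\lceil2\varepsilon^{-1}\log2N\rceil$. Run the procedure with constant accuracy from each start $\mathbf e_i$, and evaluate its last list at every $x=\mathbf e_j$. Medians of $O(\log N)$ repetitions give a matrix $\tilde K$ whose entries are within a factor 2 of those of $K_n$.

The largest geometric mean of a cycle in $\tilde K$ lies between $\rho(\tilde K)/N$ and $\rho(\tilde K)$. It can be found in $O(N^3)$ operations [Kar78]. By Lemma 2, it is within a factor $2N$ of $g^n$. This determines the rate within $2\log(2N)/n\le\varepsilon$, at the stated cost. $\blacksquare$

## Appendix B: Auxiliary Facts on Growth Rates

**Proof of Lemma 2.** We have $A_{ww'}(i,j)=\sum_hA_w(i,h)A_{w'}(h,j)$. Keeping the best single $h$ gives a lower bound on $K_{n+n'}$, and Minkowski's inequality gives an upper bound:

$$
\frac1NK_nK_{n'}\le K_{n+n'}\le K_nK_{n'}. \tag{9}
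$$

So $\|K_n\|$ is submultiplicative, and $g=\lim\|K_n\|^{1/n}$ exists. Iterating (9) gives $N^{-j}K_n^j\le K_{nj}\le K_n^j$. Gelfand's formula then yields $g^n\le\rho(K_n)\le Ng^n$.

Minkowski's inequality also gives $\|P_n\|_\alpha\le\|K_n\|$. Conversely, each state $i$ is reachable, so some word $w_i$ has $d_i=(\pi^TA_{w_i})_i>0$. The norm $\|P_n\|_\alpha$ is non-increasing in $n$. Hence, for all $i$ and $j$,

$$
\|P_n\|_\alpha\ge\|P_{n+|w_i|}\|_\alpha\ge d_iK_n(i,j).
$$

Thus $\|P_n\|_\alpha$ and $\|K_n\|$ agree up to factors independent of $n$. $\blacksquare$

**Proof of Lemma 3.** The smoothed matrices have the form $A_z'=(1-\eta)^2A_z+E_z$, where $E_z\ge0$. This proves the first inequality.

The matrix $E=E_0+E_1$ has row sums $1-(1-\eta)^2\le2\eta$. The hypothesis gives $\|K_\ell\|\le CN\gamma^\ell$.

Bound $A'_z$ by $A_z+E_z$, and expand a product of length $n$ according to the positions of the factors $E_z$. By Minkowski's inequality, each choice of $j$ positions contributes to $K_n'$ at most

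$$
K_{\ell_0}EK_{\ell_1}\cdots EK_{\ell_j},\qquad \ell_0+\cdots+\ell_j=n-j.
$$

Therefore

$$
\|P_n'\|_\alpha\le\|K_n'\|\le\sum_{j=0}^n\binom nj(CN)^{j+1}(2\eta)^j\gamma^{n-j}=CN(\gamma+2CN\eta)^n .
$$

Since $\gamma\ge1/2$, this is at most $CN\gamma^n(1+4CN\eta)^n$. $\blacksquare$
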